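\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[margin=1.2in]{geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\newcommand{\real}{\mathbb{R}}
\newcommand{\I}{\mathbf{1}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{\Large\bf A Positivity Theorem for the Golden-Thompson Kernel\\
and the Trace Inequalities It Implies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A function of two variables can be evaluated under the trace at a pair of
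Hermitian matrices either in symmetric order or with one matrix kept to the
left of the other. The Golden-Thompson and Lieb-Thirring inequalities compare
these two values. We express their difference through a continuous kernel on
the plane. The kernel can be negative, but we prove that its integral along any
line is nonnegative when weighted by the second derivative of an operator convex
function, and that no other continuous weight has this property for all
matrices. Consequently, for a smooth function homogeneous of degree between $0$
and $3$, the comparison holds for all pairs of a Hermitian and a positive
definite matrix exactly when one mixed fourth derivative is nonnegative. This
range of degrees is sharp. Degree $0$ shows that the Lieb-Thirring inequality
extends from powers to a continuous function $\phi$ if and only if $x^3\phi''$
is convex. Degree $1$ shows, for $C^2$ functions $f$, that the
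Hirche-Tomamichel $f$-divergence is at most the Petz $f$-divergence on all
full-rank states if and only if $x^2f''$ is convex. The constant weight recovers
a recent theorem of Kumar and Meka. We also determine which Legendre functions
satisfy the strong convexity condition of Ji's matrix Bregman projection
algorithms.
\end{abstract}

\section{Introduction}

Iterative scaling and boosting update many parameters at once. Their analysis
uses Jensen's inequality to bound the effect of a simultaneous update by an
average over single updates~\cite{DR72,CSS02}. Ji~\cite{Ji22} extended these
algorithms to Hermitian matrices. For a Legendre function $f$ with Fenchel
conjugate $g=f^*$, the inequality needed there is
\begin{equation}\label{eq:add}
  \tr g\Bigl(H+\sum_j\delta_jF_j\Bigr)\le\sum_j\tr\bigl(g(H+\delta_j)F_j\bigr),
\end{equation}
where $H$ is Hermitian, $\delta_j\in\real$, and the matrices $F_j\succeq0$ sum
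to the identity. Ji calls this \emph{strong convexity} of the Legendre-Bregman
conjugate. He proves it for $g=\exp$ using an inequality of Carlen and
Lieb~\cite{CL19}, and asks for a general theory of such inequalities.

For projections $F_j$ and $g=\exp$, inequality~\eqref{eq:add} is the
Golden-Thompson inequality. Another example in~\cite{Ji22} points in a different
direction. For Burg's entropy $f(x)=-\ln x$, it can be rewritten as
\begin{equation}\label{eq:mult}
  \tr\phi\Bigl(Y^{1/2}\Bigl(\sum_j\delta_jF_j\Bigr)Y^{1/2}\Bigr)
  \le\sum_j\tr\bigl(\phi(\delta_jY)F_j\bigr)
\end{equation}
with $Y=-H^{-1}$ and $\phi(x)=-\ln(1-x)$. For projections $F_j$, positive
$\delta_j$ and $\phi(x)=x^r$ with $r\ge1$, this is the Lieb-Thirring trace
inequality~\cite{LT76,Ara90}. A general theory should therefore treat sums and
products together.

What the two cases share is a comparison of operator orderings. Let
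$A=\sum_ia_iP_i$ and $B=\sum_jb_jQ_j$ be spectral decompositions and let
$\Phi(a,b)$ be a smooth function. Its \emph{ordered trace} is
$\K(\Phi)=\sum_{i,j}\Phi(a_i,b_j)\tr(P_iQ_j)$. Its \emph{symmetric trace}
$\W(\Phi)$ replaces each monomial by the average of its orderings before taking
the trace. Table~\ref{tab:orderings} shows that several familiar quantities are
of one kind or the other.

\begin{table}[htb]
\centering
\begin{tabular}{ccc}
\toprule
$\Phi(a,b)$ & $\W(\Phi)$ & $\K(\Phi)$\\
\midrule
$e^{a+b}$ & $\tr e^{A+B}$ & $\tr(e^Ae^B)$\\
$(a/b)^r$ & $\tr(B^{-1/2}AB^{-1/2})^r$ & $\tr(A^rB^{-r})$\\
$b\,f(a/b)$ & Hirche-Tomamichel $f$-divergence & Petz $f$-divergence\\
\bottomrule
\end{tabular}
\caption{Symmetric and ordered traces. In the last two rows, $A,B\succ0$.}
\label{tab:orderings}
\end{table}

Two recent results are closest to this work. Kumar and
Meka~\cite[Theorem 9]{KM26} proved $\W(\Phi)\le\K(\Phi)$ for $\Phi=g(a+b)$
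whenever $g''$ is convex. Hein\"avaara~\cite{Hei26} compared freely independent
with classically independent variables, and showed that the difference is the
integral of $\Phi_{aabb}=\partial_a^2\partial_b^2\Phi$ against a positive
measure on the plane. This leads us to ask: \emph{how much of that positivity
survives for an arbitrary pair of matrices, and does it account for the
inequalities about products as well as sums?}

First, we prove a \emph{positivity theorem}. For Hermitian $A,B$ there is a
continuous, compactly supported function $G_{A,B}$ with
\begin{equation}\label{eq:kernel-intro}
  \tr(e^{xA}e^{yB})-\tr e^{xA+yB}
  =x^2y^2\iint e^{xa+yb}\,G_{A,B}(a,b)\,da\,db.
\end{equation}
We call it the Golden-Thompson kernel. It is the matrix analog of
Hein\"avaara's measure, but it can take negative values.
Theorem~\ref{thm:main} states that nevertheless
\[
  \int G_{A,B}(p+sv)\,\psi''(s)\,ds\ge0
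\]
for every line $s\mapsto p+sv$ and every $\psi$ that is operator convex near the
segment where the line meets the rectangle spanned by the two spectra.
Conversely, a $C^2$ function $\psi$ on an interval that has this property on the
diagonal, for all $A$ and all $B$ with spectrum in the interval, is operator
convex. The theorem of Kumar and Meka is the case $\psi''=1$, and Jensen's
operator inequality is a limiting case.

Second, we obtain an exact criterion for \emph{homogeneous functions}. If $\Phi$
is smooth and homogeneous of degree $m\in[0,3]$, then $\W(\Phi)\le\K(\Phi)$ for
all Hermitian $A$ and all $B\succ0$ if and only if $\Phi_{aabb}\ge0$. This
criterion fails for every other degree (Theorem~\ref{thm:homogeneous}). The
criterion also holds for $m\in[0,3]$ when both matrices are positive definite,
and two degrees are of particular interest.
\begin{itemize}
\item For continuous $\phi$ on $(0,\infty)$, the inequality
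  $\tr\phi(B^{1/2}AB^{1/2})\le\sum_{i,j}\phi(a_ib_j)\tr(P_iQ_j)$ holds for all
  $A,B\succ0$ if and only if $\phi$ is $C^2$ and $x^3\phi''$ is convex
  (Theorem~\ref{thm:LT}). This determines the full scope of the Lieb-Thirring
  inequality in this form and gives a multiplicative analog of Hein\"avaara's
  comparison of convolutions.
\item For $f\in C^2(0,\infty)$, the $f$-divergence of Hirche and
  Tomamichel~\cite{HT24} is at most that of Petz~\cite{Pet86} on all full-rank
  states if and only if $x^2f''$ is convex (Theorem~\ref{thm:div}). Frenkel's
  integral formula for the relative entropy~\cite{Fre23} is a case of equality.
\end{itemize}

Finally, we return to strong convexity. For continuous functions,
\eqref{eq:add} holds for all admissible data if and only if $g''$ is nonnegative
and convex, and \eqref{eq:mult} holds for all $Y\succ0$ and $\delta_j>0$ if and
only if $x^3\phi''$ is nonnegative and convex (Theorem~\ref{thm:strong}). The
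first statement answers Ji's question. Its sufficiency part needs only the
theorem of Kumar and Meka and a dilation. The second needs a nonconstant weight.
It also passes to infinite dimensions, where it gives a short proof of the
Cwikel-Lieb-Rozenblum bound.

\subsection{Techniques}

The second derivative of an operator convex function is a mixture of a constant
and the weights $|s-t|^{-3}$. The positivity theorem thus reduces to a single
inequality, for the positive part of the asymmetry $D_f(a,b)-D_f(b,a)$ of Burg's
divergence. We prove that inequality by truncating both matrices at a common
level $s$ and raising the level. The derivative has two terms. One has a
favorable sign. The other is bounded by a rational expression that can be
evaluated exactly, because a truncated matrix is scalar on the subspace where it
moves.

For the converse, we send part of the spectrum of $A$ to $-\infty$. The
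symmetric trace then sees only a compression of $B$, while the ordered trace
sees the compression of $\psi(B)$. The comparison becomes Jensen's operator
inequality.

\section{Preliminary}

Matrices act on a complex Hilbert space $\X$ of finite dimension $n$, and
statements about all matrices include all dimensions. Scalars are identified
with multiples of the identity $\I$. For Hermitian $A$, let $I_A$ be the
smallest closed interval containing its spectrum. We always write
$A=\sum_ia_iP_i$ and $B=\sum_jb_jQ_j$ for spectral decompositions, and put
$R_{A,B}=I_A\times I_B$. Smooth means $C^\infty$, and $x_+=\max(x,0)$.

A POVM is a finite tuple $F=(F_j)$ with $F_j\succeq0$ and $\sum_jF_j=\I$. We
write $\delta\cdot F=\sum_j\delta_jF_j$. By Naimark's theorem, there are an
isometry $V$ and a POVM $\tilde F$ consisting of projections such that
$F_j=V^\dagger\tilde F_jV$.

For a $C^1$ function $g$ and a $C^1$ Hermitian path $X(s)$, the derivative of
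$\tr g(X(s))$ is $\tr(g'(X(s))X'(s))$. If $g$ is nonnegative and nondecreasing,
the min-max principle gives
\begin{equation}\label{eq:monotone}
  \tr g(X)\le\tr g(Z)\ \text{ for }X\preceq Z,\qquad
  \tr g(V^\dagger XV)\le\tr g(X)\ \text{ for isometries }V.
\end{equation}

\subsection{Operator Convex Functions}

A continuous function $\psi$ on an open interval $J$ is operator convex if and
only if it satisfies Jensen's operator inequality
\begin{equation}\label{eq:jensen}
  \psi(V^\dagger BV)\preceq V^\dagger\psi(B)V
\end{equation}
for all isometries $V$ and all Hermitian $B$ with $I_B\subset J$. This fact and
the next proposition can be found in~\cite[Chapter V]{Bha97}.

\begin{proposition}\label{pro:kraus}
If $\psi$ is operator convex on $(-1,1)$, then it is smooth and there is a
finite positive measure $\mu$ on $[-1,1]$ such that
\[
  \psi(s)=\psi(0)+\psi'(0)s+\int\frac{s^2}{1-\lambda s}\,d\mu(\lambda),
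  \qquad
  \psi''(s)=\int\frac{2\,d\mu(\lambda)}{(1-\lambda s)^3}.
\]
A function on $(0,\infty)$ with second derivative $s^q$ is operator convex if
and only if $-3\le q\le0$.
\end{proposition}

\subsection{Ordered and Symmetric Traces}

For a compact convex set $R\subset\real^2$ and $x,y\in\mathbb C$, put
$h_R(x,y)=\max_{(a,b)\in R}\re(xa+yb)$.

\begin{proposition}[Paley-Wiener-Schwartz, {\cite[Theorem 7.3.1]{Hor90}}]
\label{pro:PWS}
Let $U$ be an entire function on $\mathbb C^2$ with $|U|\le Ce^{h_R}$. Then
there is a unique distribution $\mathcal T$ supported in $R$ such that
$\mathcal T(e^{xa+yb})=U(x,y)$.
\end{proposition}

Since $\|e^Z\|\le\exp\lambda_{\max}\bigl((Z+Z^\dagger)/2\bigr)$, both
$\tr e^{xA+yB}$ and $\tr(e^{xA}e^{yB})$ are at most $ne^{h_R}$ in modulus, where
$R=R_{A,B}$. This justifies the following definition, in which $\W$ is the trace
of the Weyl functional calculus~\cite{And69}.

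\begin{definition}
The \emph{symmetric trace} $\W_{A,B}$ is the distribution supported in $R_{A,B}$
with $\W_{A,B}(e^{xa+yb})=\tr e^{xA+yB}$. The \emph{ordered trace} is
$\K_{A,B}(\Phi)=\sum_{i,j}\Phi(a_i,b_j)\tr(P_iQ_j)$.
\end{definition}

We omit the subscripts when they are clear. Both traces apply to any function
that is smooth near $R_{A,B}$. For real $x,y$ and smooth $g$,
\begin{equation}\label{eq:ridge}
  \W\bigl(g(xa+yb)\bigr)=\tr g(xA+yB).
\end{equation}
This follows for polynomials $g$ by expanding the exponential, and in general
because polynomials are dense in $C^N$ of a compact interval for every $N$.

\begin{lemma}\label{lem:ratio}
Let $A$ be Hermitian and $B\succ0$. If $\phi$ is smooth near the interval
$\{a/b:(a,b)\in R_{A,B}\}$, then
$\W\bigl(\phi(a/b)\bigr)=\tr\phi(B^{-1/2}AB^{-1/2})$.
\end{lemma}

\begin{proof}
Put $T=B^{-1/2}AB^{-1/2}$. Its eigenvalues have the form
$\langle w,Aw\rangle/\langle w,Bw\rangle$, so they lie in the stated interval.
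For large real $z$, we have $\ln(1-a/(zb))=\ln(zb-a)-\ln(zb)$ near $R_{A,B}$.
By~\eqref{eq:ridge},
\[
  \W\bigl(\ln(1-a/(zb))\bigr)=\ln\det(zB-A)-\ln\det(zB)=\tr\ln(\I-T/z).
\]
Expanding in $1/z$ gives $\W((a/b)^k)=\tr T^k$ for $k\ge1$, and $\W(1)=n$.
Polynomial approximation finishes the proof.
\end{proof}

\section{The Golden-Thompson Kernel}

\subsection{Basic Properties}

\begin{lemma}\label{lem:kernel}
For Hermitian $A,B$, there is a unique continuous real function $G_{A,B}$ on
$\real^2$, vanishing outside $R_{A,B}$, such that
\begin{equation}\label{eq:kernel}
  \K(\Phi)-\W(\Phi)=\iint G_{A,B}\,\Phi_{aabb}\,da\,db
\end{equation}
for all $\Phi$ smooth near $R_{A,B}$. For real $u,v$ and nonzero real
$\alpha,\beta$,
\begin{equation}\label{eq:covariance}
  G_{\alpha A+u,\,\beta B+v}(\alpha a+u,\beta b+v)=|\alpha\beta|\,G_{A,B}(a,b),
  \qquad G_{B,A}(b,a)=G_{A,B}(a,b).
\end{equation}
\end{lemma}

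\begin{proof}
Let $R=R_{A,B}$ and $E(x,y)=\tr(e^{xA}e^{yB})-\tr e^{xA+yB}$. Both $E$ and
$\partial_xE$ vanish at $x=0$, and both $E$ and $\partial_yE$ vanish at $y=0$.
Hence $U=E/(x^2y^2)$ is entire. When $|x|,|y|\ge1$ we have
$|U|\le2ne^{h_R}/|xy|^2$. Apply the maximum principle on the unit disc in each
variable whose modulus is below $1$. As $h_R$ is Lipschitz, this gives
\[
  |U(x,y)|\le\frac{C\,e^{h_R(x,y)}}{(1+|x|^2)(1+|y|^2)}
  \quad\text{on }\mathbb C^2.
\]
By Proposition~\ref{pro:PWS}, $U$ is the transform of a distribution $G$
supported in $R$. Its Fourier transform is integrable, so $G$ is a continuous
function. It is real because $U$ is real on $\real^2$. The compactly supported
distributions $\partial_a^2\partial_b^2G$ and $\K-\W$ have the same transform
$E$, which proves~\eqref{eq:kernel}. Uniqueness and~\eqref{eq:covariance} follow
from the special case~\eqref{eq:kernel-intro} and a change of variables.
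\end{proof}

\begin{lemma}\label{lem:local}
Let $\Phi$ be smooth near $(a_0,b_0)$, and let $A=a_0+\eps\sigma_x$ and
$B=b_0+\eps\sigma_z$, where $\sigma_x,\sigma_z$ are Pauli matrices. As
$\eps\downarrow0$,
\[
  \K(\Phi)-\W(\Phi)=\tfrac13\eps^4\,\Phi_{aabb}(a_0,b_0)+o(\eps^4).
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:kernel}, the left side equals
\[
  \eps^4\iint G_{\sigma_x,\sigma_z}(a,b)\,
  \Phi_{aabb}(a_0+\eps a,b_0+\eps b)\,da\,db.
\]
The integral of $G_{\sigma_x,\sigma_z}$ is the coefficient of $x^2y^2$ in
$2\cosh x\cosh y-2\cosh\sqrt{x^2+y^2}$, which is $\frac12-\frac16=\frac13$.
\end{proof}

\subsection{An Inequality for Burg's Divergence}

Define a nonnegative, nondecreasing $C^2$ function on $\real$ by
\[
  \theta(x)=\begin{cases}x-x^{-1}-2\ln x&\text{if }x\ge1,\\
  0&\text{if }x\le1.\end{cases}
\]
For $a\ge b>0$, we have $\theta(a/b)=D_f(a,b)-D_f(b,a)$, where
$D_f(a,b)=a/b-1-\ln(a/b)$ is the Bregman divergence of $f=-\ln$. Note that
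$\theta'(x)=(1-1/x)^2$ for $x\ge1$. For $c,x>0$, direct differentiation gives
\begin{equation}\label{eq:theta}
  x^3\frac{d^2}{dx^2}\theta(x/c)=2(x-c)_+,\qquad
  x^3\frac{d^2}{dx^2}\theta(c/x)=2(c-x)_+.
\end{equation}

\begin{lemma}\label{lem:core}
For Hermitian $A$ and $B\succ0$,
\begin{equation}\label{eq:core}
  \tr\theta(B^{-1/2}AB^{-1/2})\le\sum_{i,j}\theta(a_i/b_j)\tr(P_iQ_j).
\end{equation}
\end{lemma}

\begin{proof}
Replacing each $a_i$ by $\max(a_i,\lambda_{\min}(B))$ leaves the right side
unchanged and, by~\eqref{eq:monotone}, does not decrease the left side. So we
may assume $A\succ0$. For $s>0$, define
\[
  A_s=\sum_i\min(a_i,s)P_i,\qquad B_s=\sum_j\min(b_j,s)Q_j,\qquad
  T_s=B_s^{-1/2}A_sB_s^{-1/2}.
\]
The function $u(s)=\tr\theta(T_s)$ is continuous and piecewise $C^1$. It
vanishes for small $s$, where $T_s=\I$, and equals the left side
of~\eqref{eq:core} for large $s$.

Fix $s$ outside the spectra of $A$ and $B$, and put $P=\sum_{a_i>s}P_i$ and
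$Q=\sum_{b_j>s}Q_j$. The derivative of $A_s$ is $P$, and that of $B_s^{-1/2}$ is
$-\frac1{2s}QB_s^{-1/2}=-\frac1{2s}B_s^{-1/2}Q$. Thus
\[
  \frac{dT_s}{ds}=B_s^{-1/2}PB_s^{-1/2}-\frac1{2s}(QT_s+T_sQ),
\]
and
\[
  u'(s)=\tr\bigl(PB_s^{-1/2}\theta'(T_s)B_s^{-1/2}\bigr)
  -\frac1s\tr\bigl(Q\,T_s\theta'(T_s)\bigr).
\]
The last trace is nonnegative because $T_s\theta'(T_s)\succeq0$. In the first,
we use $\theta'(T_s)\preceq(\I-T_s^{-1})^2$ and
$T_s^{-1}=B_s^{1/2}A_s^{-1}B_s^{1/2}$ to obtain
\[
  u'(s)\le\tr\bigl(P(B_s^{-1}-2A_s^{-1}+A_s^{-1}B_sA_s^{-1})\bigr).
\]
Since $A_s^{-1}P=PA_s^{-1}=P/s$, each factor $A_s^{-1}$ can be replaced by
$1/s$ under the trace. Therefore
\[
  u'(s)\le\tr\Bigl(P\Bigl(B_s^{-1}-\frac2s+\frac{B_s}{s^2}\Bigr)\Bigr)
  =\sum_{i,j\,:\,b_j<s<a_i}\frac{(s-b_j)^2}{b_js^2}\,\tr(P_iQ_j).
\]
Integrate over $s$ and use $\int_b^a\frac{(s-b)^2}{bs^2}\,ds=\theta(a/b)$ for
$a>b$.
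\end{proof}

\begin{lemma}\label{lem:ray}
For Hermitian $A$ and $B\succ0$, we have
$\int_0^\infty G_{A,B}(s,s)\,s^{-3}\,ds\ge0$.
\end{lemma}

\begin{proof}
We first record a formula for $\Phi(a,b)=b^m\phi(a/b)$ with $a,b>0$. Put
$x=a/b$. Then $\Phi_{aa}=a^{m-2}x^{2-m}\phi''(x)$, and
$\partial_b^2\,w(x)=a^{-2}x^3(xw)''$ for any smooth $w$. Hence
\begin{equation}\label{eq:aabb}
  \Phi_{aabb}=b^{m-4}x^{m-1}\bigl(x^{3-m}\phi''(x)\bigr)''.
\end{equation}

Let $\chi\ge0$ be smooth with compact support in $(0,\infty)$, and set
$\phi(x)=\int\theta(x/c)\chi(c)\,dc$. This function is smooth on $\real$ and
vanishes near $(-\infty,0]$. By~\eqref{eq:theta}, $(x^3\phi'')''=2\chi$.
Apply Lemma~\ref{lem:core} to the pairs $(A/c,B)$ and integrate against $\chi$.
With Lemmas~\ref{lem:ratio} and~\ref{lem:kernel} and formula~\eqref{eq:aabb} for
$m=0$, this gives
\[
  0\le\K\bigl(\phi(a/b)\bigr)-\W\bigl(\phi(a/b)\bigr)
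  =\int\frac{2\chi(x)}x\int_0^\infty G_{A,B}(xb,b)\,b^{-3}\,db\,dx.
\]
The inner integral is continuous in $x$. Let $\chi$ concentrate at $x=1$.
\end{proof}

\subsection{Positivity Theorem}

\begin{theorem}\label{thm:main}
\leavevmode
\begin{enumerate}
\item Let $A,B$ be Hermitian and $p,v\in\real^2$ with $v\ne0$. If $\psi$ is
  operator convex on an open interval $J$ containing
  $\{s:p+sv\in R_{A,B}\}$, then
  \[
    \int_JG_{A,B}(p+sv)\,\psi''(s)\,ds\ge0.
  \]
\item Conversely, let $J$ be an open interval and $\psi\in C^2(J)$. Suppose that
  $\int_JG_{A,B}(s,s)\psi''(s)\,ds\ge0$ for all Hermitian $A,B$ with
  $I_B\subset J$. Then $\psi$ is operator convex.
\end{enumerate}
\end{theorem}

\begin{proof}
For Item 1, we may assume that the line meets $R_{A,B}$. After shrinking $J$ and
reparametrizing, we may also assume $J=(-1,1)$.

Suppose first that both coordinates of $v$ are nonzero.
By~\eqref{eq:covariance}, we can take the line to be $s\mapsto(s,s)$, so that
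$I_A\cap I_B\subset(-1,1)$. Let $|t|\ge1$. Then $t$ lies outside $I_A$ or
outside $I_B$, and by symmetry we assume the latter. One of $B-t$ and $t-B$ is
positive definite. Lemma~\ref{lem:ray}, applied to $(A-t,B-t)$ or to
$(t-A,t-B)$, gives
\[
  \int_JG_{A,B}(s,s)\,|s-t|^{-3}\,ds\ge0.
\]
Taking $t=1/\lambda$, we see that the weight $(1-\lambda s)^{-3}$ gives a
nonnegative integral for $0<|\lambda|\le1$, and by continuity also for
$\lambda=0$. Proposition~\ref{pro:kraus} now gives the claim.

If $v=(0,v_2)$, then $\{s:p_2+sv_2\in I_B\}\subset J$. The case just proved
therefore applies to the direction $(\eps,v_2)$, and we let $\eps\to0$ using the
continuity of $G_{A,B}$. The case $v=(v_1,0)$ is symmetric.

We turn to Item 2. Fix $B$ with $I_B\subset J$ and an isometry $V$ into $\X$,
and put $B_0=V^\dagger BV$. We will prove~\eqref{eq:jensen}. Apply the
hypothesis to $((A-a)/\alpha,B)$, multiply by $\alpha$, and let
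$\alpha\downarrow0$. By~\eqref{eq:covariance},
\begin{equation}\label{eq:vertical}
  \int G_{A,B}(a,b)\,\psi''(b)\,db\ge0
  \quad\text{for all Hermitian }A\text{ and all }a\in\real.
\end{equation}
The same holds for small translates of $B$, so~\eqref{eq:vertical} remains true
when $\psi$ is convolved with a nonnegative mollifier of small support.
Since~\eqref{eq:jensen} passes to limits, we may assume that $\psi$ is smooth
near $I_B$.

Choose a smooth convex function $g$ with $g(a)=0$ for $a\le-1$ and $g(a)=a$ for
$a\ge1$, and let $\Phi(a,b)=g(a)\psi(b)$. Let $C\succ\I$ act on the domain of
$V$. For $M\ge1$, put
\[
  \Pi=\I-VV^\dagger,\qquad A_M=VCV^\dagger-M\Pi.
\]
As $\Phi_{aabb}=g''(a)\psi''(b)$, equations~\eqref{eq:kernel}
and~\eqref{eq:vertical} imply
\begin{equation}\label{eq:prelimit}
  \W_{A_M,B}(\Phi)\le\K_{A_M,B}(\Phi)=\tr\bigl(C\,V^\dagger\psi(B)V\bigr).
\end{equation}

We claim that the left side tends to $\W_{C,B_0}(\Phi)$ as $M\to\infty$. Since
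$\Phi$ vanishes for $a\le-1$, there is a smooth compactly supported $\Psi$ with
$\Phi=e^a\Psi$ near $(-\infty,\|C\|]\times I_B$. Write
$\Psi(a,b)=\iint\hat\Psi(x,y)e^{ixa+iyb}\,dx\,dy$. Then
\[
  \W_{A_M,B}(\Phi)=\iint\hat\Psi(x,y)\,\tr e^{(1+ix)A_M+iyB}\,dx\,dy,
\]
and the same formula holds for the pair $(C,B_0)$. The trace is at most
$ne^{\|C\|}$ in modulus, so it suffices to find its limit for fixed $x,y$.

The exponent is $Z-\zeta\Pi$, where $Z=(1+ix)VCV^\dagger+iyB$ and
$\zeta=(1+ix)M$. Let $r$ be the rank of $\Pi$. As $M\to\infty$, the polynomial
$\zeta^{-r}\det(\lambda-Z+\zeta\Pi)$ in $\lambda$ converges coefficientwise to
$\det(\lambda-V^\dagger ZV)$. Hence $n-r$ eigenvalues of $Z-\zeta\Pi$ converge
to those of $V^\dagger ZV$, and the other $r$ tend to infinity. Since $\zeta\Pi$
is normal, every eigenvalue is within $\|Z\|$ of $0$ or of $-\zeta$. The
divergent ones thus have real part at most $\|Z\|-M$ for large $M$. It follows
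that the trace tends to $\tr e^{(1+ix)C+iyB_0}$, and dominated convergence
proves the claim.

Near $R_{C,B_0}$ we have $\Phi=a\psi(b)$ and $\Phi_{aabb}=0$. So
$\W_{C,B_0}(\Phi)=\K_{C,B_0}(\Phi)=\tr(C\psi(B_0))$, and~\eqref{eq:prelimit}
yields
\[
  \tr\bigl(C\,(V^\dagger\psi(B)V-\psi(V^\dagger BV))\bigr)\ge0.
\]
By scaling, this holds for every $C\succ0$, which proves~\eqref{eq:jensen}.
\end{proof}

Some smooth convex functions are not operator convex. Item 2 therefore shows
that $G_{A,B}$ is negative somewhere for suitable $A,B$, in contrast with the
free setting of~\cite{Hei26}.

The constant weight in Item 1 gives another proof of the theorem of Kumar and
Meka~\cite{KM26}. If $g$ is smooth and $g''''\ge0$, then
\begin{equation}\label{eq:KM}
  \sum_{i,j}g(a_i+b_j)\tr(P_iQ_j)-\tr g(A+B)
  =\int g''''(z)\int G_{A,B}(z-b,b)\,db\,dz\ge0.
\end{equation}
By mollification, the left side is nonnegative whenever $g''$ is convex.

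\section{Trace Inequalities for Homogeneous Functions}

\subsection{A General Criterion}

A function is homogeneous of degree $m$ if $\Phi(ta,tb)=t^m\Phi(a,b)$ for $t>0$.

\begin{theorem}\label{thm:homogeneous}
Let $\Omega$ be the half-plane $\real\times(0,\infty)$ or the quadrant
$(0,\infty)^2$. Let $\Phi$ be a smooth real function on $\Omega$, homogeneous of
degree $m\in[0,3]$. Then $\W_{A,B}(\Phi)\le\K_{A,B}(\Phi)$ for all Hermitian
$A,B$ with $R_{A,B}\subset\Omega$ if and only if $\Phi_{aabb}\ge0$ on $\Omega$.

For every $m\notin[0,3]$, there are a smooth $\Phi$ on the half-plane,
homogeneous of degree $m$ with $\Phi_{aabb}\ge0$, a Hermitian $A$, and $B\succ0$
such that $\W_{A,B}(\Phi)>\K_{A,B}(\Phi)$.
\end{theorem}

\begin{proof}
Necessity follows from Lemma~\ref{lem:local}. For sufficiency, homogeneity gives
$\Phi_{aabb}=b^{m-4}k(a/b)$ for some $k\ge0$. Substituting $a=xb$
in~\eqref{eq:kernel}, we get
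\begin{equation}\label{eq:rays}
  \K(\Phi)-\W(\Phi)=\int k(x)\int_0^\infty G_{A,B}(xb,b)\,b^{m-3}\,db\,dx.
\end{equation}
By Proposition~\ref{pro:kraus}, $b^{m-3}$ is the second derivative of an
operator convex function on $(0,\infty)$. Each inner integral is nonnegative by
Theorem~\ref{thm:main}.

If $m\notin[0,3]$, then Proposition~\ref{pro:kraus} and Item 2 of
Theorem~\ref{thm:main} provide $A$ and $B\succ0$ for which the inner integral is
negative at $x=1$, and hence near $x=1$. Take a nonzero smooth $k\ge0$ supported
in that neighborhood and in $(1/2,2)$. Define $\phi$ by
$(x^{3-m}\phi'')''=x^{1-m}k$ for $x>0$ and $\phi=0$ on $(-\infty,1/2]$.
By~\eqref{eq:aabb} and~\eqref{eq:rays}, $\Phi=b^m\phi(a/b)$ has the required
properties.
\end{proof}

On the quadrant, formula~\eqref{eq:aabb} turns the criterion for
$\Phi=b^m\phi(a/b)$ into the convexity of $x^{3-m}\phi''$. To treat functions
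that are not smooth, we use the regularization
\begin{equation}\label{eq:mollify}
  \phi_\eps(x)=\int\phi(cx)\chi_\eps(c)\,dc,
\end{equation}
where $\chi_\eps$ is a smooth probability density supported in
$[1-\eps,1+\eps]$. It is smooth, and it preserves the convexity of
$x^{3-m}\phi''$.

\subsection{The Lieb-Thirring Inequality for General Functions}

\begin{theorem}\label{thm:LT}
Let $\phi:(0,\infty)\to\real$ be continuous. The inequality
\begin{equation}\label{eq:LT}
  \tr\phi(B^{1/2}AB^{1/2})\le\sum_{i,j}\phi(a_ib_j)\tr(P_iQ_j)
\end{equation}
holds for all $A,B\succ0$ if and only if $\phi$ is $C^2$ and $x^3\phi''(x)$ is
convex.
\end{theorem}

\begin{proof}
For smooth $\phi$, this is Theorem~\ref{thm:homogeneous} with $m=0$ and
Lemma~\ref{lem:ratio}, applied to the pair $(A,B^{-1})$. If $\phi$ is $C^2$ and
$x^3\phi''$ is convex, apply the smooth case to $\phi_\eps$ and let $\eps\to0$.

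Conversely, suppose that~\eqref{eq:LT} holds for $\phi$. Replacing $A$ by $cA$
and averaging shows that it holds for $\phi_\eps$. So
$(x^3\phi_\eps'')''\ge0$, and in the limit $(x^3\phi'')''\ge0$ in the sense of
distributions. A distribution with nonnegative second derivative is a convex
function. Thus $x^3\phi''$ is convex, and in particular $\phi''$ is continuous.
\end{proof}

For $\phi(x)=x^r$, we have $(x^3\phi'')''=r^2(r^2-1)x^{r-1}$. The theorem then
gives $\tr(B^{1/2}AB^{1/2})^r\le\tr(A^rB^r)$ for $|r|\ge1$, and the reverse
inequality for $|r|\le1$. It also applies to functions such as $(x-c)_+^3$ that
vanish on an interval, which no nonzero positive mixture of powers does. Araki's
log-majorization~\cite{Ara90} extends the power case in a different direction.

The next corollary compares the free multiplicative convolution $\boxtimes$ with
the classical one. See~\cite{Soo26} for other order relations involving
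$\boxtimes$.

\begin{corollary}
Let $\mu,\nu$ be probability measures with compact support in $(0,\infty)$. If
$\phi$ is $C^2$ and $x^3\phi''$ is convex, then
\[
  \int\phi\,d(\mu\boxtimes\nu)\le\iint\phi(ab)\,d\mu(a)\,d\nu(b).
\]
\end{corollary}

\begin{proof}
Take $n\times n$ matrices $A,B$ with spectra in a fixed compact subset of
$(0,\infty)$, whose empirical spectral distributions tend to $\mu,\nu$.
Apply~\eqref{eq:LT} to $A$ and $UBU^\dagger$ for a Haar unitary $U$, divide by
$n$, and take expectations. The left side tends to
$\int\phi\,d(\mu\boxtimes\nu)$ by asymptotic freeness~\cite{Voi91}. On the
right, $\mathbb E\tr(P_iUQ_jU^\dagger)=\tr P_i\tr Q_j/n$.
\end{proof}

\subsection{Quantum \texorpdfstring{$f$}{f}-Divergences}

For $f\in C^2(0,\infty)$ and $A,B\succ0$, the Petz $f$-divergence~\cite{Pet86}
is
\[
  S_f(A\|B)=\sum_{i,j}b_jf(a_i/b_j)\tr(P_iQ_j).
\]
Define also
\begin{align*}
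  H_f(A\|B)={}&f(1)\tr B+f'(1)\tr(A-B)\\
  &+\int_1^\infty f''(\gamma)\tr(A-\gamma B)_+\,d\gamma
  +\int_0^1f''(\gamma)\tr(\gamma B-A)_+\,d\gamma.
\end{align*}
For density matrices and convex $f$ with $f(1)=0$, this is the $f$-divergence of
Hirche and Tomamichel~\cite{HT24}, with the substitution
$\gamma\mapsto1/\gamma$ made in the last integral.

\begin{theorem}\label{thm:div}
For $f\in C^2(0,\infty)$, the following are equivalent.
\begin{enumerate}
\item $H_f(\rho\|\sigma)\le S_f(\rho\|\sigma)$ for all full-rank density
  matrices $\rho,\sigma$.
\item $H_f(A\|B)\le S_f(A\|B)$ for all $A,B\succ0$.
\item The function $x^2f''(x)$ is convex.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\Phi(a,b)=bf(a/b)$, so that $S_f=\K(\Phi)$. Taylor's formula gives
\begin{equation}\label{eq:taylor}
  \Phi=f(1)b+f'(1)(a-b)+\int_1^\infty f''(\gamma)(a-\gamma b)_+\,d\gamma
  +\int_0^1f''(\gamma)(\gamma b-a)_+\,d\gamma.
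\end{equation}
Hence $H_f=S_f$ in dimension one. Both quantities are additive under direct sums
and homogeneous of degree one. Item 1, applied to
$\rho=\eta A\oplus(1-\eta\tr A)$ and $\sigma=\eta B\oplus(1-\eta\tr B)$ for
small $\eta>0$, thus gives Item 2. The reverse implication is immediate.

Suppose now that $f$ is smooth. Near $R_{A,B}$, only $\gamma$ in a compact
subset of $(0,\infty)$ contributes to~\eqref{eq:taylor}. Convolve that identity
with a mollifier in the variable $a$. Each integrand becomes a smooth function
of $a-\gamma b$, so~\eqref{eq:ridge} applies under the integral sign. Removing
the mollifier gives $\W(\Phi)=H_f(A\|B)$. The equivalence of Items 2 and 3 is
then Theorem~\ref{thm:homogeneous} with $m=1$.

For the general case, note that $H_f$ and $S_f$ are continuous in $f$ under
$C^2$ convergence on compact sets. The identity
$H_{f(c\,\cdot)}(A\|B)=H_f(cA\|B)$ holds for smooth $f$ by the previous
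paragraph, and hence for $C^2$ functions. The same identity is clear for $S_f$.
So Items 2 and 3 each pass from $f$ to its regularizations~\eqref{eq:mollify},
and back to $f$ in the limit.
\end{proof}

For $f(x)=x\ln x$, the function $x^2f''=x$ is affine and the theorem applies to
both $f$ and $-f$. The resulting equality $H_f=S_f$ is Frenkel's
formula~\cite{Fre23}. For $f(x)=(x^\alpha-1)/(\alpha(\alpha-1))$, we have
$x^2f''=x^\alpha$, which explains why the comparison changes direction at
$\alpha=1$. Comparisons for power functions were studied
in~\cite{BHT25,LHC25}.

\begin{corollary}
Let $f\in C^2(0,\infty)$ be convex with $x^2f''$ convex. If $p,q$ are the
outcome distributions of a POVM with nonzero elements on full-rank states
$\rho,\sigma$, then $\sum_lq_lf(p_l/q_l)\le S_f(\rho\|\sigma)$.
\end{corollary}

\begin{proof}
For Hermitian $X$, we have $\sum_l(\tr F_lX)_+\le\tr X_+$. Together
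with~\eqref{eq:taylor} and $f''\ge0$, this bounds the left side by
$H_f(\rho\|\sigma)$. Now apply Theorem~\ref{thm:div}.
\end{proof}

The corollary covers functions such as $e^x-e$ and $(x-1)_+^3$, which are not
operator convex and so fall outside Petz's monotonicity theorem.

\section{Strong Convexity}

\subsection{From Projections to POVMs}

\begin{lemma}\label{lem:povm}
Inequality~\eqref{eq:mult} holds for $\phi=\theta$, every POVM $F$, every
$Y\succeq0$, and all real $\delta_j$.
\end{lemma}

\begin{proof}
Take a Naimark dilation $F_j=V^\dagger\tilde F_jV$ and put
$\tilde Y=VYV^\dagger$. Apply Lemma~\ref{lem:core} with $A=\delta\cdot\tilde F$
and $B=(\tilde Y+\eps)^{-1}$, and let $\eps\downarrow0$. This
proves~\eqref{eq:mult} for $\tilde Y$ and $\tilde F$. Since $\theta(0)=0$ and
\[
  \tilde Y^{1/2}(\delta\cdot\tilde F)\tilde Y^{1/2}
  =VY^{1/2}(\delta\cdot F)Y^{1/2}V^\dagger,
\]
each side equals the corresponding side for $Y$ and $F$.
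\end{proof}

\begin{theorem}\label{thm:strong}
\leavevmode
\begin{enumerate}
\item Let $g$ be continuous on an open interval $\Delta$.
  Inequality~\eqref{eq:add} holds for all POVMs $F$ and all $H,\delta$ with
  $I_H+\delta_j\subset\Delta$ for every $j$ if and only if $g$ is $C^2$ and
  $g''$ is nonnegative and convex.
\item Let $\phi$ be continuous on $(0,\infty)$. Inequality~\eqref{eq:mult} holds
  for all POVMs $F$, all $Y\succ0$ and all $\delta_j>0$ if and only if $\phi$ is
  $C^2$ and $x^3\phi''$ is nonnegative and convex.
\end{enumerate}
\end{theorem}

\begin{proof}
We begin with necessity. In dimension one, either inequality says that the
function is convex. For Item 2, the remaining condition follows from
Theorem~\ref{thm:LT}. For Item 1, translating $H$ shows that mollifications of
$g$ satisfy~\eqref{eq:add} on slightly smaller intervals. Take
$H=x_0+\eps\sigma_x$, let $F$ consist of the spectral projections of $\sigma_z$,
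and let $\delta=(\eps,-\eps)$. Lemma~\ref{lem:local} shows that every
mollification has nonnegative fourth derivative. So $g''''\ge0$ as a
distribution, and $g''$ is a convex function.

For sufficiency, fix the data. All arguments of $g$ or $\phi$ lie in a compact
subinterval of the domain. On this interval, a nonnegative convex function is
the uniform limit of its piecewise linear interpolants. Each interpolant,
expanded around a point where it is smallest, is a nonnegative combination of
$1$ and functions $(x-c)_+$ and $(c-x)_+$ with $c$ in the interval. Both
inequalities are equalities for affine functions. Integrating twice and
using~\eqref{eq:theta}, we see that it suffices to treat
\[
  g\in\bigl\{x^2,\ (x-c)_+^3,\ (c-x)_+^3\bigr\}
  \quad\text{and}\quad
  \phi\in\bigl\{1/x,\ \theta(x/c),\ \theta(c/x)\bigr\}.
\]

The case $g=x^2$ follows from $(\delta\cdot F)^2\preceq\sum_j\delta_j^2F_j$. For
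$g=(x-c)_+^3$, take a Naimark dilation and put
$\tilde H=VHV^\dagger-M(\I-VV^\dagger)$ with $M\ge\max_j\delta_j-c$. Then
$g(\tilde H+\delta_j)=Vg(H+\delta_j)V^\dagger$. By~\eqref{eq:monotone}
and~\eqref{eq:KM},
\[
  \tr g(H+\delta\cdot F)\le\tr g(\tilde H+\delta\cdot\tilde F)
  \le\sum_j\tr\bigl(g(\tilde H+\delta_j)\tilde F_j\bigr)
  =\sum_j\tr\bigl(g(H+\delta_j)F_j\bigr).
\]
The case $g=(c-x)_+^3$ follows by changing signs.

The case $\phi=\theta(x/c)$ is Lemma~\ref{lem:povm}. Jensen's operator
inequality gives
\[
  \bigl(Y^{1/2}(\delta\cdot F)Y^{1/2}\bigr)^{-1}
  \preceq Y^{-1/2}\Bigl(\sum_j\delta_j^{-1}F_j\Bigr)Y^{-1/2}.
\]
Taking traces proves the case $\phi=1/x$. For $\phi=\theta(c/x)$, combine this
bound with~\eqref{eq:monotone}, and apply Lemma~\ref{lem:povm} to $Y^{-1}$ and
the numbers $c/\delta_j$.
\end{proof}

A two-outcome form of~\eqref{eq:add} was proved in~\cite{GLWZ25} for functions
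whose second derivative is the Laplace transform of a positive measure.

\subsection{Legendre-Bregman Conjugates}

Let $f$ be a Legendre function on the real line, and let $\Delta$ be the
interior of the domain of $f^*$. For $Y$ with spectrum in the interior of the
domain of $f$, the Legendre-Bregman conjugate is
\[
  \ell_f(Y,\Lambda)=\tr f^*(f'(Y)+\Lambda)-\tr f^*(f'(Y)).
\]
By~\cite[Section 4.2]{Ji22}, strong convexity of $\ell_f$ is
inequality~\eqref{eq:add} with $g=f^*$ and $H=f'(Y)$. We understand it as a
condition on all such $Y$ and all $\delta$ with $I_H+\delta_j\subset\Delta$. It
is the hypothesis under which the auxiliary function of~\cite{Ji22} bounds the
progress of the approximate projection algorithms.

\begin{corollary}\label{cor:legendre}
The conjugate $\ell_f$ is strongly convex if and only if $f^*$ is $C^2$ on
$\Delta$ and $(f^*)''$ is convex. In particular, $\ell_f$ is never strongly
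convex when the domain of $f$ is bounded.
\end{corollary}

\begin{proof}
The function $f^*$ is convex, and $f'$ maps the interior of the domain of $f$
bijectively onto $\Delta$. The test matrices $x_0+\eps\sigma_x$ in the proof of
Theorem~\ref{thm:strong} have spectrum in $\Delta$, so they are of the form
$f'(Y)$. The equivalence follows. If the domain of $f$ is bounded, then
$\Delta=\real$ and $(f^*)'$ is bounded and strictly increasing. Strong convexity
would make $(f^*)''$ a nonzero, nonnegative, integrable convex function on
$\real$, and there is none.
\end{proof}

Table~\ref{tab:examples} lists the outcome for the five examples
in~\cite{Ji22}. The Fermi/Dirac function, proposed there as the basis of a
non-commutative logistic regression, does not satisfy the condition.

\begin{table}[htb]
\centering
\begin{tabular}{lccc}
\toprule
Name & $f(x)$ & $(f^*)''(y)$ & Strongly convex\\
\midrule
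Euclidean & $x^2/2$ & $1$ & yes\\
Boltzmann/Shannon & $x\ln x-x$ & $e^y$ & yes\\
Burg & $-\ln x$ & $y^{-2}$, $y<0$ & yes\\
Hellinger & $-\sqrt{1-x^2}$ & $(1+y^2)^{-3/2}$ & no\\
Fermi/Dirac & $x\ln x+(1-x)\ln(1-x)$ & $e^y/(1+e^y)^2$ & no\\
\bottomrule
\end{tabular}
\caption{Strong convexity of $\ell_f$ for standard Legendre functions.}
\label{tab:examples}
\end{table}

\subsection{A Cwikel-Type Bound}

Compressing a projective measurement to a subspace produces a POVM. This lets
Lemma~\ref{lem:povm} pass to infinite dimensions, where it gives an estimate of
the type introduced by Cwikel~\cite{Cwi77}; see also~\cite{HKRV23}.

\begin{corollary}\label{cor:cwikel}
Let $u,v\ge0$ be simple functions on $\real^d$ that vanish outside sets of
finite measure. Then $K=u(x)^{1/2}v(-i\nabla)u(x)^{1/2}$ satisfies
\[
  \tr\theta(K)\le(2\pi)^{-d}\iint\theta\bigl(u(x)v(\xi)\bigr)\,dx\,d\xi.
\]
\end{corollary}

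\begin{proof}
Write $u(x)=\sum_iu_iP_i$ and $v(-i\nabla)=\sum_jv_jQ_j$ with spectral
projections on $L^2(\real^d)$. For $u_i,v_j>0$, the squared Hilbert-Schmidt norm
of $Q_jP_i$ is $(2\pi)^{-d}|\{u=u_i\}|\,|\{v=v_j\}|$. In particular, $K$ is
trace class.

Choose finitely many orthonormal eigenvectors of $K$, with eigenvalues
$\lambda_k$, and let $\X$ be the span of their images under all the $P_i$. This
finite-dimensional space contains the eigenvectors and is invariant under every
$P_i$. Let $Y$ be the restriction of $u(x)$ to $\X$, and $F_j$ the compression
of $Q_j$ to $\X$. The compression of $K$ is $Y^{1/2}(\sum_jv_jF_j)Y^{1/2}$, and
the $\lambda_k$ are among its eigenvalues. Lemma~\ref{lem:povm} gives
\[
  \sum_k\theta(\lambda_k)\le\sum_{i,j}\theta(u_iv_j)\tr_{\X}(P_iF_j)
  \le\sum_{u_i,v_j>0}\theta(u_iv_j)\,\|Q_jP_i\|_{\mathrm{HS}}^2.\qedhere
\]
\end{proof}

As an illustration, we derive the Cwikel-Lieb-Rozenblum bound. Let $d\ge3$,
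$\kappa=d/2$ and $0\le U\in L^\kappa(\real^d)$, and put
$N_{\mathrm{cl}}=(2\pi)^{-d}|\{(x,\xi):|\xi|^2<U(x)\}|$. Suppose that
$\int|\nabla w|^2<\int U|w|^2$ for all nonzero $w$ in an $N$-dimensional
subspace of $H^1(\real^d)$. By compactness of its unit sphere, the strict
inequality survives three successive approximations. Replace $U$ by a simple
function $u\le U$ as in the corollary. Perturb the subspace so that all Fourier
transforms are supported in one ball. On that ball, replace $|\xi|^2$ by a
uniformly close positive simple function $\tau\ge|\xi|^2$.

With $v=1/\tau$ on the ball and $v=0$ elsewhere, $K$ has at least $N$
eigenvalues above $1$. Since $\theta(e^t)=2(\sinh t-t)$ for $t\ge0$,
Corollary~\ref{cor:cwikel} applied to $e^Lu$ and $v$ gives, for every $L>0$,
\[
  N(\sinh L-L)\le N_{\mathrm{cl}}\int_0^\infty(\cosh t-1)\,e^{\kappa(L-t)}\,dt
  =\frac{e^{\kappa L}}{\kappa(\kappa^2-1)}\,N_{\mathrm{cl}}.
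\]
For $d=3$ and $L=2.4$, this yields $N\le6.37\,N_{\mathrm{cl}}$. The factor
obtained by Lieb's path integral method~\cite{Lie76} is about $6.87$.

\section{Summary}

The difference between the ordered and symmetric traces is governed by a
continuous kernel. The weights against which this kernel is always nonnegative
along a line are exactly the second derivatives of operator convex functions.
This one fact gives the Golden-Thompson inequality, the Lieb-Thirring inequality
and Frenkel's formula, and it identifies the functions to which each comparison
extends.

Three questions remain. We have not described all functions $\Phi$ with
$\W(\Phi)\le\K(\Phi)$, and we do not know whether they all arise by superposing
the line inequalities of Theorem~\ref{thm:main}. Our proof that the range
$0\le m\le3$ is sharp allows $A$ to be indefinite, so the exact range for two
positive definite matrices is open. Finally, the maximal $f$-divergence
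$\tr(Bf(B^{-1/2}AB^{-1/2}))$ is not covered by our method, and it would be
useful to have a criterion for it like Theorem~\ref{thm:div}.

\end{document}
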